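\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip,tcolorbox}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lrde}{{\normalfont\texttt{LRDE}}}

\title{\textbf{Tolerant Testing of Halfspaces\\ from Directional Derivatives}}
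\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a function on $\{\pm1\}^n$ is a halfspace can be tested with a number of queries independent of $n$. We show that the same is true of the harder task of estimating its distance to the nearest halfspace. Our \emph{Low-Rank Distance Estimation} (\lrde) algorithm approximates this distance within $\epsilon$ using $\poly(1/\epsilon)$ non-adaptive queries. For any prescribed Boolean combination of $k$ halfspaces, it uses $\poly(k/\epsilon)$ queries. The algorithm fits the halfspaces in the span of a few sampled gradients, which it accesses only through directional derivatives. To our knowledge, no dimension-free bound was known on the hypercube, even for $k=1$. The result also holds in Gaussian space, where it improves the known bound of $k^{\poly(\log k/\epsilon)}$ for intersections of $k$ halfspaces. The same analysis yields a proper agnostic learner on the hypercube that uses queries and runs in time $n^2\poly(k/\epsilon)+2^{\poly(k/\epsilon)}$.
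\end{abstract}

\section{Introduction}

Halfspaces, and Boolean combinations of a few halfspaces, are basic models of classification. Learning one in dimension $n$ takes at least of order $n$ labels, but checking whether the model is correct can be much cheaper. Matulef, O'Donnell, Rubinfeld and Servedio \cite{MORS} showed that $\poly(1/\epsilon)$ queries distinguish a halfspace on $\{\pm1\}^n$ from a function that is $\epsilon$-far from all halfspaces.

Such a test does not measure how well an imperfect model fits. For example, it need not distinguish distance $0.2$ from distance $0.3$. That task is called \emph{tolerant testing}, or distance estimation \cite{PRR}. De, Mossel and Neeman \cite{DMN21} solved it in Gaussian space with a query bound that is dimension-free but exponential in $\poly(1/\epsilon)$. Their argument relies on the rotation invariance of the Gaussian measure, and it leaves the following question:
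\begin{tcolorbox}
\begin{center}
\textit{Can the distance from an arbitrary function on $\{\pm1\}^n$ to the class of halfspaces be estimated with a number of queries independent of $n$? Do $\poly(1/\epsilon)$ queries suffice?}
\end{center}
\end{tcolorbox}

We answer both parts affirmatively. We start from the idea behind Low-Rank Gradient Descent, due to Cosson, Jadbabaie, Makur, Reisizadeh and Shah \cite{CJMRS}: sample a few gradients, take their span as the \emph{active subspace}, and optimize there using only directional derivatives. Two obstacles arise in our problem. The input $f$ is arbitrary, so it has no low-rank structure. Moreover, computing even one full gradient takes a number of queries that grows with $n$.

For the first obstacle, we use the low rank of the \emph{model}. Let $g$ be a smoothed version of $f$. The part of a halfspace that is nearly orthogonal to the gradients of $g$ acts as independent noise on its threshold, so it can be removed. On the hypercube, this argument requires us to retain the influential coordinates of $g$. We bring them into the span by also sampling gradients whose entries have randomly flipped signs.

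For the second obstacle, we read the directional derivative $\ip{\nabla g(y)}{x}$ as a function of the direction $x$. It is one coordinate of the data point $x$ in the active subspace, and two queries give a noisy estimate of it. We can therefore fit a model in the subspace without computing any of its vectors.

\textbf{Motivation 1: Choosing a model before training.} A distance estimator gives the best error attainable by a given network of threshold units. With a dimension-free estimator, architectures can be compared using fewer labels than are needed to train any of them, once $n$ is large.

\textbf{Motivation 2: Agnostic learning.} Polynomial regression attains the error of the best halfspace, up to $\epsilon$, in time $n^{\poly(1/\epsilon)}$, and its output is not a halfspace \cite{KKMS}. A small subspace containing a near-optimal halfspace addresses both drawbacks.

\textbf{Main contributions.} Table \ref{tab:main} compares our results with earlier ones.
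\begin{enumerate}[label=\arabic*),leftmargin=*,noitemsep]
\item We show that every $f$ has a near-optimal combination of $k$ halfspaces whose weights are captured by sampled gradients (Proposition \ref{prop:structure}).
\item We propose \lrde\ and prove that it estimates the distance with $\poly(k/\epsilon)$ non-adaptive queries, on the hypercube and in Gaussian space (Theorem \ref{thm:main}).
\item We obtain proper agnostic learners on the hypercube, with and without queries (Theorem \ref{thm:learn}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
task & best earlier bound known to us & this paper\\
\midrule
distance, one halfspace, cube & $O(n/\epsilon^2)$, by learning & $\poly(1/\epsilon)$\\
distance, $k$ halfspaces, cube & $O(nk\log(2k)/\epsilon^2)$, by learning & $\poly(k/\epsilon)$\\
distance, intersections, Gaussian & $k^{\poly(\log k/\epsilon)}$ \cite{DMN21} & $\poly(k/\epsilon)$\\
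agnostic learning with queries, cube & $n^{\poly(k/\epsilon)}$, improper \cite{KKMS} & $n^2\poly(k/\epsilon)+2^{\poly(k/\epsilon)}$\\
\bottomrule
\end{tabular}
\caption{The first three rows count queries. The last row gives running time.}
\label{tab:main}
\end{table}

\textbf{Related work.} The closest works concern Gaussian space. De, Mossel and Neeman \cite{DMN19,DMN21} test for low-dimensional structure by working implicitly with the gradients of a smoothed function, and the idea of evaluating inner products with such gradients by queries is theirs. The principle that the leading eigenspace of a gradient covariance matrix contains a near-optimal model appears in \cite{DMN21} and in the work of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis. The latter authors use it for proper agnostic learning \cite{DKKTZ21} and for agnostic learning with queries \cite{DKKTZ24}. Theorem \ref{thm:learn} is a hypercube counterpart of those two results. The same matrix underlies active subspace methods \cite{CDW}.

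On the hypercube, algorithms based on Chow parameters \cite{DDFS} and the fully polynomial algorithm of \cite{CKSV} learn halfspaces from corrupted labels. Their error tends to zero with the optimal error, but is not guaranteed to be within $\epsilon$ of it. Testing by implicit learning was introduced in \cite{DLMORSW} for classes that are close to juntas, which halfspaces need not be. Implicit access to influential coordinates is also used in \cite{MORS,DMNjunta}.

Our proofs use the critical-index argument \cite{Servedio,GOWZ}, an interpolation in the style of invariance principles \cite{MOO}, and Maurey's sampling argument \cite{Pisier}. The new steps are the reduction to a gradient span on the hypercube, the use of sign-flipped gradients to capture coordinates in that same span, and a fitting procedure that needs only polynomially many noisy derivatives.

\textbf{Outline.} Section \ref{sec:setup} gives the model and the structural results. Section \ref{sec:alg} presents \lrde\ and its guarantees. The appendices contain the proofs.

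\section{Formal setup and low-rank structure}\label{sec:setup}

\textbf{Notation.} Appendix \ref{ap:notation} collects our notation and the standard facts that we use.

\subsection{Preliminaries}

Let $(\Omega,\mu)$ be either $\{\pm1\}^n$ with the uniform measure (the \emph{cube}) or $\R^n$ with the standard Gaussian measure. Statements apply to both unless we say otherwise. The input is an arbitrary measurable function $f:\Omega\to\{\pm1\}$.

\begin{definition}[Concepts and distance]
For $\Phi:\{\pm1\}^k\to\{\pm1\}$, let $\cC_\Phi$ be the class of \emph{concepts} $x\mapsto\Phi(\sgn(Wx-\theta))$, where $W\in\R^{k\times n}$ and $\theta\in\R^k$. Define
\[
\cor(f)=\sup_{c\in\cC_\Phi}\E[fc],\qquad
\dist(f,\cC_\Phi)=\inf_{c\in\cC_\Phi}\Pr[f\ne c]=\frac{1-\cor(f)}2 .
\]
\end{definition}

\textbf{Computation model.} A query returns $f$ at a chosen point. Queries are \emph{non-adaptive} if all points are chosen before any answer is seen. For running times, we allow exact real arithmetic and exact Bernoulli and Gaussian sampling.

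\textbf{Parameters.} Given $\epsilon\in(0,1)$, put $\gamma=1/\lceil C_0k/\epsilon\rceil$, where $C_0$ is a sufficiently large absolute constant. Set
\begin{equation}\label{eq:params}
\rho=\sqrt{1-\gamma^2},\quad \eta=\gamma^{10},\quad \delta=\gamma^{18},\quad R=\gamma^{-22},\quad m=\gamma^{-101},\quad S=\gamma^{-302}.
\end{equation}
Let $q=2\gamma^{-18}$ on the cube and $q=0$ in Gaussian space. We have not optimized these exponents. Constants in $O(\cdot)$ in the proofs do not depend on $C_0$, so it suffices to achieve error $O(k\gamma)$.

We soften the thresholds by defining
\[
\psi(t)=\E\,\Phi(\sgn(t+\gamma\xi)),\qquad t\in\R^k,\quad \xi\sim N(0,I_k).
\]
A \emph{soft concept} is a function $x\mapsto\psi(Wx-\theta)$. It is an average of concepts, so its correlation with $f$ is at most $\cor(f)$.

\subsection{Smoothed gradients and directional derivatives}

Let $T_\rho$ be the noise operator, and define
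\[
g=T_\rho f,\qquad G(y)=\rho^{-1}\nabla g(y),\qquad M=\E_{y\sim\mu}\big[G(y)G(y)^\top\big].
\]
On the cube, derivatives are those of the multilinear extension.

\begin{definition}[Anchors]
An \emph{anchor} consists of a point $y\sim\mu$, an independent fair coin, and a vector $s\in\{\pm1\}^n$. On heads, $s$ is the all-ones vector. On tails, $s$ is uniform and independent of $y$. The \emph{gradient of the anchor} is $a=s\odot G(y)$.
\end{definition}

Thus
\begin{equation}\label{eq:cov}
\E[aa^\top\mid\text{heads}]=M,\qquad \E[aa^\top\mid\text{tails}]=\diag(M).
\end{equation}

For $y,x\in\Omega$, define a random point $X(y,x)$ as follows. On the cube, its coordinates are independent signs with means $\rho y_j+\delta x_j$; this is valid because $\rho+\delta\le1$. In Gaussian space, it has law $N(\rho y+\delta x,(1-\rho^2-\delta^2)I_n)$. The \emph{probe} of an anchor in direction $x$ is the two-query central difference
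\begin{equation}\label{eq:probe}
z=\frac{f(X(y,s\odot x))-f(X(y,-s\odot x))}{2\delta}.
\end{equation}
Every probe uses fresh randomness, and $|z|\le1/\delta$.

\begin{proposition}[Probes estimate directional derivatives]\label{prop:probe}
We have $|G(y)|\le1/\gamma$ for every $y$. Moreover,
\[
\E[z\mid\text{anchor},x]=\ip ax+b(x),
\]
where the bias $b\in L^2(\mu)$ depends on the anchor, is orthogonal to all linear functions, and satisfies $\E\|b\|_2^2\le2\gamma^{66}$.
\end{proposition}
See Appendix \ref{ap:probe} for the proof. In particular, $\operatorname{tr}M\le\gamma^{-2}$, so $M$ has few large eigenvalues and few large diagonal entries, whatever $f$ is.

\subsection{Low-rank structure of near-optimal concepts}

The next definition describes the vectors that a small sample of anchors can approximate with bounded coefficients.

\begin{definition}[Representable vectors]
A vector $u\in\R^n$ is \emph{representable} if $u=\E[\alpha a]$ for some real function $\alpha$ of the anchor with $\E\alpha^2\le6\gamma^{-22}$.
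\end{definition}

\begin{proposition}[Gradients capture a near-optimal concept]\label{prop:structure}
There are a set $I\subseteq[n]$ with $|I|\le q$, matrices $A\in\R^{k\times I}$ and $U\in\R^{k\times n}$, and $\theta\in\R^k$ such that
\[
\E\big[f(x)\,\psi(Ax_I+Ux-\theta)\big]\ge\cor(f)-O(k\gamma),
\]
and the rows of $U$ and the basis vectors $e_j$, $j\in I$, are all representable.
\end{proposition}
The proof is in Appendix \ref{ap:structure}. We fix one such choice and call these at most $k+q$ vectors the \emph{target vectors}. The proposition does not bound the entries of $A$. Hence an algorithm must recover the bits $x_I$ exactly on most inputs, whereas an approximation of $Ux$ is enough.

\section{Algorithms and theoretical guarantees}\label{sec:alg}

\subsection{\lrde\ algorithm}

\lrde\ draws $m$ anchors and describes a point $x$ by the vector $z\in\R^m$ of their probes in direction $x$. It fits a model to linear combinations of these probes. Define
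\[
\cA=\{\alpha\in\mathbb Z^m:|\alpha|^2\le R^2m\},\qquad \ell_\alpha(z)=\ip{\alpha}{z}/m .
\]
A \emph{hypothesis} is specified by an integer $0\le r\le q$, vectors $\alpha^1,\dots,\alpha^r,\beta^1,\dots,\beta^k\in\cA$, a matrix $A\in\R^{k\times r}$ and $\theta\in\R^k$. It is the function
\begin{equation}\label{eq:hyp}
h(z,\xi)=\Phi\Big(\sgn\Big(A\,\big(\sgn\ell_{\alpha^j}(z)\big)_{j\le r}+\big(\ell_{\beta^i}(z)\big)_{i\le k}-\theta+\gamma\xi\Big)\Big).
\end{equation}
The inner signs stand for the bits $x_I$. Left unrestricted, they could compute additional halfspaces and make the estimate too optimistic. The algorithm therefore permits only combinations $\ell_{\alpha^j}$ whose values are already close to $\pm1$.

\begin{algorithm}[h]
\textbf{Require:} $\Phi$, $\epsilon$, query access to $f$, and the parameters \eqref{eq:params}

draw $m$ independent anchors

\For{$t=1,\dots,S$}{
draw $x^t\sim\mu$ and $\xi^t\sim N(0,I_k)$, and query $f(x^t)$

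probe every anchor in direction $x^t$ by \eqref{eq:probe}, obtaining $z^t\in\R^m$
}

call $\alpha\in\cA$ \emph{admissible} if $\frac1S\sum_t(|\ell_\alpha(z^t)|-1)^2\le2\eta^2$

let $\widehat{\cor}$ be the maximum of $\frac1S\sum_tf(x^t)h(z^t,\xi^t)$ over hypotheses with $\alpha^1,\dots,\alpha^r$ admissible

\textbf{return} $(1-\widehat{\cor})/2$
\caption{Low-Rank Distance Estimation (\lrde)}\label{alg:main}
\end{algorithm}

\subsection{Query complexity analysis}

\begin{theorem}[Query complexity of distance estimation]\label{thm:main}
For every $n$, $k$, $\Phi$, $\epsilon$ and $f$, Algorithm \ref{alg:main} returns $\dist(f,\cC_\Phi)$ within additive error $\epsilon$ with probability at least $9/10$. It makes
\[
(2m+1)S=\poly(k/\epsilon)
\]
non-adaptive queries and runs in time $n\poly(k/\epsilon)+2^{\poly(k/\epsilon)}$.
\end{theorem}
The proof is in Appendix \ref{ap:main}. Consequently, for any $0\le\epsilon_1<\epsilon_2\le1$, distance at most $\epsilon_1$ can be distinguished from distance at least $\epsilon_2$ with $\poly(k/(\epsilon_2-\epsilon_1))$ queries.

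\subsection{Variants of \lrde}

The combining function need not be specified in advance.

\begin{corollary}[Unknown combining function]
For any nonempty family $\cF$ of functions $\{\pm1\}^k\to\{\pm1\}$, the distance to $\bigcup_{\Phi\in\cF}\cC_\Phi$ can be estimated within $\epsilon$, with probability at least $9/10$, using $\poly(k/\epsilon)\log(2|\cF|)$ non-adaptive queries.
\end{corollary}
\begin{proof}
The queries do not depend on $\Phi$. Repeat them $O(\log(2|\cF|))$ times and take the median estimate for each $\Phi$. By Hoeffding's inequality and a union bound, all medians are accurate with probability at least $9/10$. Return the smallest.
\end{proof}
For example, layered threshold networks with at most $k$ gates have $\log|\cF|=O(k^3)$, so $\poly(k/\epsilon)$ queries suffice for this class. If we pay for the full gradients, as \cite{CJMRS} does, we can also output a near-optimal concept.

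\begin{theorem}[Proper agnostic learning]\label{thm:learn}
On the cube, a concept $c\in\cC_\Phi$ with $\Pr[f\neq c]\le\dist(f,\cC_\Phi)+\epsilon$ can be found with probability at least $9/10$ in either of the following ways:
\begin{enumerate}[label=\arabic*),leftmargin=*,noitemsep]
\item with $n\poly(k/\epsilon)$ non-adaptive queries, in time $n^2\poly(k/\epsilon)+2^{\poly(k/\epsilon)}$;
\item from uniform random examples alone, in time $n^{O((k/\epsilon)^2\log(2k/\epsilon))}+2^{\poly(k/\epsilon)}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{ap:learn}.

\textbf{Conclusion.} A few sampled gradients determine how well any Boolean function can be fitted by $k$ halfspaces, and polynomially many directional derivatives reveal the answer. The degree of our polynomial is large, and the final search takes time exponential in $\poly(k/\epsilon)$. We leave open the optimal degree and whether the search can be made polynomial.

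\section*{\centering Appendices}
\appendix

\section{Notation and standard facts}\label{ap:notation}

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms of vectors, $\|\cdot\|_p$ for $L^p$ norms of random variables, and $\odot$ for the entrywise product. The matrix $\diag(M)$ is the diagonal part of $M$. The sign function acts entrywise, with $\sgn0=1$. For any vector $d$, we put $\partial_d=\ip d\nabla$. Under either measure, $\|\ip ux\|_2=|u|$.

The noise operator is $T_\rho f(y)=\E[f(y')\mid y]$, where the coordinates of $y'$ are independent with mean $\rho y_j$ and variance $\gamma^2$. They are signs on the cube and Gaussian otherwise. This operator is self-adjoint.

Let $(h_\nu)$ be the orthonormal basis of monomials, $\nu\in\{0,1\}^n$, on the cube, or of normalized Hermite polynomials, $\nu\in\mathbb Z_{\ge0}^n$, in Gaussian space. For multi-indices, $|\nu|$ denotes $\sum_j\nu_j$. We write $f=\sum_\nu\hat f_\nu h_\nu$. Recall that $T_\rho h_\nu=\rho^{|\nu|}h_\nu$ and $\partial_jh_\nu=\sqrt{\nu_j}\,h_{\nu-e_j}$.

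We use the following known results. The first three can be found in \cite{ODonnell} and the last in \cite{SSBD}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Noise sensitivity} (Peres's theorem on the cube). If $y\sim\mu$, every halfspace differs at $y$ and $y'$ with probability $O(\sqrt{1-\rho})$.
\item \emph{Berry--Esseen.} On the cube, if $|w|=1$ and $\max_j|w_j|\le\tau$, then $\Pr[|\ip wx-\theta|\le t]=O(t+\tau)$ for all $\theta$ and all $t\ge0$.
\item \emph{Friedgut--Kalai--Naor} \cite{FKN}. If $h:\{\pm1\}^n\to\{\pm1\}$ is within $\zeta$ of an affine function in $L^2$, then it differs from one of the functions $\pm1,\pm x_1,\dots,\pm x_n$ with probability $O(\zeta^2)$.
\item \emph{Uniform convergence.} Suppose a class of $\{\pm1\}$-valued functions realizes at most $N$ patterns on any $S$ points. With probability at least $0.99$, all its empirical means on $S$ independent samples are within $O(\sqrt{\log(2N)/S})$ of the true means. Homogeneous halfspaces in $\R^D$ realize at most $(S+1)^D$ patterns.
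\end{enumerate}

Since $1-\rho\le\gamma^2$, (F1) and a union bound give $\|c-T_\rho c\|_1=O(k\gamma)$ for each concept $c$. By averaging and self-adjointness,
\begin{equation}\label{eq:swap}
|\E[f\phi]-\E[g\phi]|=O(k\gamma)\quad\text{for every soft concept }\phi .
\end{equation}
Differentiating the Gaussian density shows that every partial derivative of $\psi$ of order $l\le3$ is $O(\gamma^{-l})$, uniformly in $k$. In particular,
\begin{equation}\label{eq:lip}
|\psi(t)-\psi(t')|=O(|t-t'|_1/\gamma).
\end{equation}

\section{Proofs on low-rank structure}

\subsection{Proof of Proposition \ref{prop:probe}}\label{ap:probe}

Fix $y$. The variables $(y'_j-\rho y_j)/\gamma$ are orthonormal. Multilinearity on the cube, or differentiation of the Gaussian density, gives
\[
\gamma\,G_j(y)=\E\big[f(y')(y'_j-\rho y_j)/\gamma\mid y\big].
\]
Bessel's inequality yields $\gamma^2|G(y)|^2\le1$.

Now let $y,x\sim\mu$ be independent. Then $X(y,x)\sim\mu$, so $f\mapsto\E[f(X(y,x))\mid y,x]$ is a contraction in $L^2$ and can be computed term by term. For each basis function,
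\[
\E[h_\nu(X(y,x))\mid y,x]=\sum_{\pi\le\nu}\ \prod_j\binom{\nu_j}{\pi_j}^{1/2}\rho^{|\nu|-|\pi|}\delta^{|\pi|}\,h_{\nu-\pi}(y)h_\pi(x).
\]
On the cube, this is the expansion of $\prod_j(\rho y_j+\delta x_j)^{\nu_j}$. In Gaussian space, it follows by comparing coefficients of $t$ in
\[
\E\big[e^{\ip tX-|t|^2/2}\mid y,x\big]=e^{\rho\ip ty-\rho^2|t|^2/2}\,e^{\delta\ip tx-\delta^2|t|^2/2}.
\]
Multiply by $\hat f_\nu$ and sum over $\nu$. The terms with $|\pi|=1$ add up to $\delta\ip{G(y)}x$. The products $h_{\nu-\pi}(y)h_\pi(x)$ are orthonormal, so by Vandermonde's identity the terms with $|\pi|=l$ have total squared norm
\[
\sum_{|\nu|\ge l}\hat f_\nu^2\binom{|\nu|}{l}\rho^{2(|\nu|-l)}\delta^{2l}\le(\delta/\gamma)^{2l}.
\]
Here we used $\binom dl\rho^{2(d-l)}\gamma^{2l}\le(\rho^2+\gamma^2)^d=1$.

The central difference keeps only odd $l$. The map $x\mapsto s\odot x$ preserves $\mu$ and degrees, and $\ip{G(y)}{s\odot x}=\ip ax$. Hence $b$ contains only basis functions of degree at least three, and
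\[
\E\|b\|_2^2\le\delta^{-2}\sum_{l\ge3}(\delta/\gamma)^{2l}\le2\delta^4\gamma^{-6}=2\gamma^{66}.
\]
\qed

\subsection{Proof of Proposition \ref{prop:structure}}\label{ap:structure}

Put $\lambda=\gamma^4$ and $\tau=\gamma^6$. We first isolate a small set $H$ of coordinates outside which all weights are small. We then remove the directions along which $g$ hardly varies. The \emph{tail} of a vector is its restriction to $H^c$, padded with zeros on $H$.

\begin{lemma}[Regular tails]\label{lem:regular}
There are $H\subseteq[n]$ with $|H|\le q$ and a soft concept $\phi(x)=\psi(Wx-\theta)$ with $\E[f\phi]\ge\cor(f)-O(k\gamma)$, such that the tail of each row of $W$ is zero or a unit vector. On the cube, we may also require $|W_{ij}|\le\tau$ and $M_{jj}\le\lambda\tau^2$ for all $i$ and all $j\notin H$.
\end{lemma}
\begin{proof}
Start with a concept whose correlation with $f$ is at least $\cor(f)-\gamma$. In Gaussian space, take $H=\emptyset$ and skip to the last paragraph.

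On the cube, let $B=\lceil\log_2(1/\gamma)\rceil$, $D=\lceil2\tau^{-2}\log(1/(\tau\gamma))\rceil$ and $K=BD\le\gamma^{-13}$. Initialize $H=\{j:M_{jj}>\lambda\tau^2\}$, which has at most $\gamma^{-18}$ elements by the trace bound. Repeat the following step while possible. Select a row $w$ that has been selected fewer than $K$ times and has an index $j\notin H$ with $|w_j|>\tau|w_{H^c}|$, and add $j$ to $H$. At the end, $|H|\le\gamma^{-18}+kK\le q$. Every row selected fewer than $K$ times satisfies $|w_j|\le\tau|w_{H^c}|$ for all $j\notin H$.

Consider a row $w$ selected $K$ times, at indices $j_1,\dots,j_K$. Let $\sigma_l$ be its tail norm just before its $l$th selection, and let $\sigma_{K+1}$ be its final tail norm. Then
\[
\tau\sigma_l<|w_{j_l}|\le\sigma_l,\qquad \sigma_{l+1}\le\sqrt{1-\tau^2}\,\sigma_l,
\]
and hence $\sigma_{l+D}\le\tau\gamma\sigma_l<\gamma|w_{j_l}|$ whenever $l+D\le K+1$. So the $B$ weights at $j_1,j_{D+1},\dots,j_{(B-1)D+1}$ each have magnitude at most $\gamma$ times the preceding one. If $\omega>0$ is the last of these magnitudes, then $\sigma_{K+1}\le\gamma\omega$.

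Since $\gamma\le1/4$, the $2^B$ signed sums of these weights are more than $\omega$ apart. Conditioning on the other coordinates, we see that $\ip{w_H}{x_H}$ lies within $\omega/2$ of the row's threshold with probability at most $2^{-B}\le\gamma$. By Chebyshev's inequality, $|\ip{w_{H^c}}{x_{H^c}}|\ge\omega/2$ with probability at most $4\gamma^2$. Deleting the tail therefore changes this halfspace with probability $O(\gamma)$. Delete the tails of all such rows.

Finally, rescale each row with a nonzero tail, together with its threshold, so that its tail is a unit vector. Adding $\gamma\xi_i$ then changes its sign with probability $O(\gamma)$. This follows from (F2) conditionally on $x_H$ and $\xi_i$, or from the bounded Gaussian density. A row $w_i$ with zero tail gives only finitely many values of $\ip{w_i}x$. We can lower its threshold slightly and rescale so that $|\ip{w_i}x-\theta_i|\ge1$ everywhere, without changing the halfspace. Adding $\gamma\xi_i$ changes its sign with probability at most $\gamma$. A union bound over the rows proves the lemma.
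\end{proof}

Let $M'$ be $M$ with the rows and columns in $H$ set to zero. Let $P$ be the orthogonal projection onto the eigenspaces of $M'$ with eigenvalue at least $\lambda$. Split the tail of the $i$th row of $W$ as $u_i+v_i$, where $u_i$ is its image under $P$. Let $U$ and $V$ have rows $u_i$ and $v_i$. Their columns in $H$ vanish, and
\begin{equation}\label{eq:split}
Wx=W_Hx_H+Ux+Vx,\quad UV^\top=0,\quad |u_i|^2+|v_i|^2\le1,\quad v_i^\top Mv_i\le\lambda .
\end{equation}
On the cube, $\lambda P\preceq M'$ gives $|U_{ij}|\le\sqrt{P_{jj}}\le\sqrt{M_{jj}/\lambda}\le\tau$ for $j\notin H$. Therefore $|V_{ij}|\le2\tau$.

\begin{lemma}[Inactive directions act as noise]\label{lem:decouple}
If $Z\sim N(0,VV^\top)$ is independent of $x$, then
\[
\big|\E[g(x)\psi(Wx-\theta)]-\E[g(x)\psi(W_Hx_H+Ux+Z-\theta)]\big|=O(k\gamma).
\]
\end{lemma}
\begin{proof}
For $t\in[0,1]$, let
\[
Y_t=W_Hx_H+Ux+\sqrt t\,Vx+\sqrt{1-t}\,Z-\theta,\qquad \Psi(t)=\E[g(x)\psi(Y_t)].
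\]
The function $\Psi$ is continuous, and we must bound $|\Psi(1)-\Psi(0)|$. Write $U^j,V^j\in\R^k$ for the $j$th columns, and put $d^j=U^j+\sqrt t\,V^j$. All sums over $j$ below range over $H^c$. For $0<t<1$, Gaussian integration by parts in $Z$ gives
\begin{equation}\label{eq:deriv}
\Psi'(t)=\frac1{2\sqrt t}\sum_j\E\big[x_j\,g\,\partial_{V^j}\psi(Y_t)\big]-\frac12\sum_j\E\big[g\,\partial_{V^j}^2\psi(Y_t)\big].
\end{equation}

Fix $j$, and condition on $Z$ and on all coordinates except $x_j$. View $\chi(x_j)=\partial_{V^j}\psi(Y_t)$ as a smooth function of a real variable, so that $\chi'=\partial_{d^j}\partial_{V^j}\psi(Y_t)$. We claim that
\begin{equation}\label{eq:ibp}
\E[x_jg\chi]=\E[(\partial_jg)\chi]+\E[g\chi']+r_j,
\end{equation}
where $r_j=0$ in Gaussian space and $|r_j|\le2\sup|\chi''|$ on the cube. The Gaussian case is integration by parts. On the cube, write $g=g_0+g_1x_j$, where $|g_0|,|g_1|\le1$ and $g_1=\partial_jg$. Expanding both sides gives
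\[
r_j=g_0\big(\E[x_j\chi]-\E[\chi']\big)-g_1\E[x_j\chi'].
\]
Now $\E[x_j\chi]$ is the average of $\chi'$ over $[-1,1]$, while $\E[\chi']$ is its average over the two endpoints. They differ by at most $\sup|\chi''|$. Also $|\E[x_j\chi']|=|\chi'(1)-\chi'(-1)|/2\le\sup|\chi''|$. This proves the claim.

We remove the conditioning and sum the three terms of \eqref{eq:ibp} over $j$. The first sum is $\E\ip{V\nabla g}{\nabla\psi(Y_t)}$. Its absolute value is at most
\[
O(1/\gamma)\sum_{i=1}^k\sqrt{v_i^\top Mv_i}=O(k\sqrt\lambda/\gamma)=O(k\gamma).
\]
For the second sum, \eqref{eq:split} gives $\sum_jd^j(V^j)^\top=\sqrt t\,VV^\top$. After division by $2\sqrt t$, this sum exactly cancels the last term of \eqref{eq:deriv}.

The third sum is needed only on the cube. There we have
\[
\sup|\chi''|=O\big(\gamma^{-3}|d^j|_1^2\,|V^j|_1\big)=O\big(\gamma^{-3}k^2\tau|d^j|^2\big),\qquad \sum_j|d^j|^2\le k .
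\]
So the third sum is $O(k^3\gamma^3)=O(k\gamma)$, since $k\gamma\le1$. Altogether $|\Psi'(t)|=O(k\gamma/\sqrt t)$, and integrating over $t$ finishes the proof.
\end{proof}

We can now prove the proposition. Apply Lemma \ref{lem:regular}, then \eqref{eq:swap}, then Lemma \ref{lem:decouple}. Fix a value of $Z$ that does at least as well as the average, and absorb it into $\theta$. This gives
\[
\phi_1(x)=\psi(W_Hx_H+Ux-\theta),\qquad \E[g\phi_1]\ge\cor(f)-O(k\gamma).
\]
Let $I=\{j\in H:M_{jj}\ge\gamma^{20}\}$, and let a bar denote averaging over the coordinates in $H\setminus I$. In Gaussian space this set is empty. On the cube, the Fourier expansion gives
\[
\|g-\bar g\|_2^2\le\sum_{j\in H\setminus I}\|\partial_jg\|_2^2\le q\gamma^{20}=2\gamma^2 .
\]
Hence $\E[g\bar\phi_1]=\E[\bar g\phi_1]\ge\E[g\phi_1]-2\gamma$. Since $U$ vanishes on $H$, the function $\bar\phi_1$ is an average of soft concepts $\psi(W_Ix_I+Ux-\theta')$. Choosing the best one and applying \eqref{eq:swap} again gives the required inequality with $A=W_I$.

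It remains to check representability. For $p,p'\in\R^n$, let $\alpha=2\ip ap$ on heads and $\alpha=2\ip a{p'}$ on tails. By \eqref{eq:cov},
\[
\E[\alpha a]=Mp+\diag(M)p',\qquad \E\alpha^2=2p^\top Mp+2p'^\top\diag(M)p'.
\]
For $e_j$ with $j\in I$, take $p=0$ and $p'=e_j/M_{jj}$. Then $\E\alpha^2\le2\gamma^{-20}$.

For $u_i$, take $p$ in the range of $P$ with $M'p=u_i$. Then $Mp$ agrees with $u_i$ outside $H$, and $p^\top Mp\le1/\lambda$. By Cauchy--Schwarz, $(Mp)_j^2\le M_{jj}/\lambda$ for every $j$. Set $p'_j=-(Mp)_j/M_{jj}$ if $j\in H$ and $M_{jj}>0$, and $p'_j=0$ otherwise. Then $\E[\alpha a]=u_i$ and $\E\alpha^2\le2(1+q)/\lambda\le6\gamma^{-22}$. \qed

\section{Proofs of query complexity analysis}

\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}

Let $a_1,\dots,a_m$ be the gradients of the anchors, and define $u_\alpha=\frac1m\sum_i\alpha_ia_i$. For fixed anchors, $L^2$ norms below are over a fresh point $x\sim\mu$ and its vector of probes $z$.

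\begin{lemma}[Sampled subspace]\label{lem:anchors}
With probability at least $0.98$ over the anchors, both of the following hold:
\begin{enumerate}[label=\arabic*),leftmargin=*,noitemsep]
\item $\|\ell_\alpha(z)-\ip{u_\alpha}x\|_2\le\eta/2$ for every $\alpha\in\cA$;
\item every target vector is within $\eta/2$ of $u_\alpha$ for some $\alpha\in\cA$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Proposition \ref{prop:probe} and Markov's inequality, the biases satisfy $\frac1m\sum_i\|b_i\|_2^2\le200\gamma^{66}$ with probability at least $0.99$. Given $x$, the probes are independent and have variance at most $\delta^{-2}$. Separating bias from noise and using Cauchy--Schwarz, we obtain for all $\alpha\in\cA$
\[
\|\ell_\alpha(z)-\ip{u_\alpha}x\|_2\le R\sqrt{200}\,\gamma^{33}+\frac R{\delta\sqrt m}\le15\gamma^{11}+\gamma^{10.5}\le\eta/2 .
\]

For the second part, fix a target vector $u$; it does not depend on the anchors. Evaluate its representing function at the $i$th anchor, and round the value at random to an adjacent integer $\alpha_i$, preserving the mean. The vectors $\alpha_ia_i$ are independent with mean $u$, and $\E\alpha_i^2\le7\gamma^{-22}$. Since $|a_i|\le1/\gamma$, we have $\E|u_\alpha-u|^2\le7\gamma^{-24}/m$. Markov's inequality gives
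\[
\Pr[\alpha\notin\cA]\le7\gamma^{22},\qquad \Pr[|u_\alpha-u|>\eta/2]\le28\gamma^{57}.
\]
There are at most $3\gamma^{-18}$ target vectors, so the total failure probability is below $0.01$.
\end{proof}

Fix anchors satisfying the lemma. The triples $(x^t,z^t,\xi^t)$ are then independent and identically distributed.

\textbf{Empirical averages.} We have $\log|\cA|=O(\gamma^{-101}\log(1/\gamma))$. Also $|\ell_\alpha|\le R/\delta=\gamma^{-40}$, so $(|\ell_\alpha|-1)^2\in[0,\gamma^{-80}]$. By Hoeffding's inequality, the empirical and true means of $(|\ell_\alpha|-1)^2$ differ by at most $\eta^2$ for all $\alpha\in\cA$, except with probability
\[
2|\cA|\exp(-2S\eta^4\gamma^{160})=2|\cA|\exp(-2\gamma^{-102})\le0.01 .
\]
Once the vectors from $\cA$ in \eqref{eq:hyp} are fixed, the $i$th outer sign is a homogeneous halfspace in $r+2$ quantities: the $r$ inner signs, $\ell_{\beta^i}(z)+\gamma\xi_i$, and $1$. So all hypotheses, admissible or not, realize at most
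\[
(q+1)\,|\cA|^{q+k}(S+1)^{k(q+2)}=\exp(O(\gamma^{-120}))
\]
patterns on $S$ samples. By (F4), with probability at least $0.99$, every empirical correlation is within $\gamma$ of $\E[fh]$. Assume that both events hold. The total failure probability is at most $0.04$.

Averaging over $\xi$ shows that
\begin{equation}\label{eq:soft}
\E[fh]=\E\Big[f(x)\,\psi\Big(A(\sgn\ell_{\alpha^j})_{j\le r}+(\ell_{\beta^i})_{i\le k}-\theta\Big)\Big].
\end{equation}

\textbf{Lower bound on $\widehat{\cor}$.} Take $I,A,U,\theta$ from Proposition \ref{prop:structure}, and index the inner signs by $I$. By Lemma \ref{lem:anchors}, there are $\alpha^j,\beta^i\in\cA$ with
\[
\|\ell_{\alpha^j}-x_j\|_2\le\eta\quad(j\in I),\qquad \|\ell_{\beta^i}-(Ux)_i\|_2\le\eta\quad(i\le k).
\]
If $I$ is nonempty, we are on the cube and $|x_j|=1$. Thus $\E(|\ell_{\alpha^j}|-1)^2\le\eta^2$, which makes $\alpha^j$ admissible. Moreover, $\Pr[\sgn\ell_{\alpha^j}\ne x_j]\le\eta^2$. By \eqref{eq:soft} and \eqref{eq:lip}, the resulting hypothesis satisfies
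\[
\E[fh]\ge\E[f\,\psi(Ax_I+Ux-\theta)]-O(q\eta^2+k\eta/\gamma)\ge\cor(f)-O(k\gamma).
\]
Hence $\widehat{\cor}\ge\cor(f)-O(k\gamma)$.

\textbf{Upper bound on $\widehat{\cor}$.} First suppose that we are on the cube and that $\alpha$ is admissible. Then $\|\ell_\alpha-\sgn\ell_\alpha\|_2^2\le3\eta^2$. With $L(x)=\ip{u_\alpha}x$, Lemma \ref{lem:anchors} gives $\|L-\sgn\ell_\alpha\|_2\le3\eta$. Since $\sgn L$ is a nearest sign to $L$, we also have $\|L-\sgn L\|_2\le3\eta$. Therefore $\Pr[\sgn\ell_\alpha\ne\sgn L]\le9\eta^2$. Applying (F3) to $\sgn L$, we conclude that $\sgn\ell_\alpha$ equals a fixed \emph{affine} function of $x$, except with probability $O(\eta^2)$.

Now take any hypothesis allowed by the algorithm. In \eqref{eq:soft}, replace each inner sign by its affine function; in Gaussian space there are no inner signs. Also replace each $\ell_{\beta^i}$ by $\ip{u_{\beta^i}}x$. By \eqref{eq:lip}, the expectation changes by $O(q\eta^2+k\eta/\gamma)=O(k\gamma)$. The argument of $\psi$ is now affine in $x$, so we have a soft concept, whose correlation is at most $\cor(f)$. Hence $\widehat{\cor}\le\cor(f)+O(k\gamma)$.

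\textbf{Cost.} Each of the $S$ rounds makes $2m+1$ queries. Each query point is generated in time $O(n)$ without reference to any answer. To compute $\widehat{\cor}$, enumerate the vectors from $\cA$ and the $2^{kS}$ possible arrays of outer signs on the sample. Whether an array is realized by some $(A,\theta)$ is a system of $\poly(k/\epsilon)$ strict and weak linear inequalities in $\poly(k/\epsilon)$ unknowns. The whole search takes time $2^{\poly(k/\epsilon)}$. \qed

\subsection{Proof of Theorem \ref{thm:learn}}\label{ap:learn}

It suffices to compute a subspace $E_0\subseteq\R^n$ of dimension $d=\poly(1/\gamma)$ that is within distance $\eta$ of every target vector. To see this, enlarge $E_0$ to a subspace $E$ by adding every $e_j$ whose projection onto $E_0$ has squared norm at least $1/2$. The squared norms of these projections sum to $d$ over all $j\in[n]$, so $\dim E\le3d$. The subspace $E$ contains $e_j$ for every $j\in I$.

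By \eqref{eq:lip}, projecting the rows of $U$ onto $E$ changes the correlation in Proposition \ref{prop:structure} by $O(k\eta/\gamma)$. The resulting soft concept is an average of concepts whose weight vectors lie in $E$. One of them has correlation at least $\cor(f)-O(k\gamma)$.

Concepts with weights in $E$ realize at most $(S'+1)^{k(3d+1)}$ patterns on $S'$ points. By (F4), minimizing the empirical error over them on $S'=\poly(1/\gamma)$ fresh examples gives error at most $\dist(f,\cC_\Phi)+O(k\gamma)$, with probability at least $0.99$. In coordinates of $E$, this minimization is done by enumerating sign arrays as above. Its total cost is $n\poly(1/\gamma)+2^{\poly(1/\gamma)}$. We now construct $E_0$ in each model.

\textbf{With queries.} Draw $m$ anchors. By Proposition \ref{prop:probe}, $\E[z_ix\mid\text{anchors}]=a_i$, and $|z_ix|^2\le n/\delta^2$. Let $\hat a_i$ be the average of $n\gamma^{-101}$ independent copies of $z_ix$. Then $\E|\hat a_i-a_i|^2\le\gamma^{65}$. With probability at least $0.99$, we have $\frac1m\sum_i|\hat a_i-a_i|^2\le100\gamma^{65}$, and hence
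\[
\Big|\frac1m\sum_i\alpha_i\hat a_i-u_\alpha\Big|\le10R\gamma^{32.5}\le\eta/2\qquad\text{for all }\alpha\in\cA .
\]
By Lemma \ref{lem:anchors}, we may take $E_0=\operatorname{span}(\hat a_1,\dots,\hat a_m)$. This uses $n\poly(1/\gamma)$ non-adaptive queries and time $n^2\poly(1/\gamma)$.

\textbf{With random examples.} The map $f\mapsto G$ is linear, and for every real-valued $f$,
\[
\E|G|^2=\sum_\nu|\nu|\rho^{2|\nu|-2}\hat f_\nu^2 .
\]
The multipliers $|\nu|\rho^{2|\nu|-2}$ are always at most $\gamma^{-2}$. They are at most $\gamma^{90}/2$ for $|\nu|>D$, where $D=O(\gamma^{-2}\log(1/\gamma))$. Estimate the coefficients of degree at most $D$ by empirical averages over $O((n+1)^D\gamma^{-92})$ examples, and set the others to zero. With probability at least $0.99$, the resulting vector field $\tilde G$ satisfies $\E|G-\tilde G|^2\le\gamma^{90}$.

Compute $\tilde M=\E[\tilde G\tilde G^\top]$ from the coefficients. By Cauchy--Schwarz, it is within $\zeta=3\gamma^{44}$ of $M$ in operator norm. Therefore $\tilde\Sigma=(\tilde M+\diag(\tilde M))/2$ is within $\zeta$ of $\Sigma=\E[aa^\top]$. Let $E_0$ be spanned by the eigenvectors of $\tilde\Sigma$ with eigenvalue above $2\zeta$. Weyl's inequality gives $\dim E_0\le\operatorname{tr}\Sigma/\zeta\le\gamma^{-46}$. For a unit vector $v\perp E_0$ and a representable vector $u=\E[\alpha a]$,
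\[
\ip uv^2\le\E[\alpha^2]\;v^\top\Sigma v\le6\gamma^{-22}\cdot3\zeta=54\gamma^{22}\le\eta^2 .
\]
Thus every target vector is within $\eta$ of $E_0$. The construction takes time $(n+1)^{O(D)}\poly(1/\gamma)$, which gives the stated bound. \qed

\end{document}
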